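\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\bfe}{\mathbf e}

\title{Reshaping a Cucker--Smale flock\\ with a free-will leader and distributed delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which formations a free-will leader can impose on a Cucker--Smale flock with hierarchical leadership and distributed delay. We work in dimension at least two, with a positive, non-increasing, non-constant analytic potential. For every hierarchy and every bounded delay, the leader can make the flock shadow any continuous motion between two steady flights with distinct positions, and converge exactly to the second one. We then ask whether the formation can be changed by arbitrarily small accelerations while the flock stays bounded. For tree hierarchies and potentials with divergent tail, any two formations with distinct links can be exchanged in this way, except for one explicit family of potentials with a hidden Lorentz symmetry. For the Cucker--Smale potential, the exception is precisely the critical exponent $\beta=1/2$ without delay. With a nonzero delay and $0<\beta<1$, in every hierarchy, almost every formation can be changed in this way into all nearby ones.
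\end{abstract}

\section{Introduction}

Cucker and Smale \cite{CS} described the alignment of $N$ agents, with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$, by the equations
\[
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^N\psi_{ij}\,(v_j-v_i),\qquad \psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\]
Their potential is
\begin{equation}\label{CSpot}
\psi(r)=\psi_0\,(1+r^2)^{-\beta},\qquad \psi_0>0.
\end{equation}
Flocking means that distances stay bounded and relative velocities tend to zero. It occurs for all data if $\beta\le 1/2$ and, more generally (see \cite{HL}), if $\psi$ is non-increasing and
\begin{equation}\label{tail}
\int_0^{\infty}\psi(r)\,dr=\infty .
\end{equation}
Shen \cite{Shen} replaced the all-to-all coupling by a hierarchy.

\begin{Definition}
An \textbf{HL-flock} is given by fixed leader sets $\cL(i)\subset\{1,\dots,i-1\}$, nonempty for $i\ge2$. It is a \textbf{tree} if each agent $i\ge 2$ has exactly one leader. Whenever $\cL(i)=\{j\}$, we call $z_i=x_i-x_j$ the \textbf{link} of agent $i$.
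\end{Definition}

Pignotti and Reche Vallejo added a pointwise delay \cite{PRV1} and then a distributed one \cite{PRV2}. When agent $1$ has a free-will acceleration $f$, their system is
\begin{equation}\label{sys}
\begin{aligned}
&\dot x_i=v_i,\qquad \dot v_1=f,\\
&\dot v_i(t)=\sum_{j\in\cL(i)}\int_{[0,\tau]}\psi_{ij}(t-s)\,[v_j(t-s)-v_i(t)]\,d\mu(s),\qquad i\ge2 .
\end{aligned}
\end{equation}
We absorb the total mass of the weight into $\psi$ and let $\mu$ be any probability measure on $[0,\tau]$. This covers the models of \cite{PRV1,PRV2,Shen} at once. The mean delay is
\[
m=\int s\,d\mu(s),
\]
so $m=0$ only in the undelayed model. Our standing assumption is
\begin{equation}\label{H}
\begin{gathered}
d\ge2,\qquad \psi \text{ is positive, non-increasing and non-constant},\\
\varphi(x):=\psi(|x|)\text{ is real analytic on }\R^d .
\end{gathered}
\end{equation}
The potential \eqref{CSpot} qualifies for every $\beta>0$.

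In \cite{PRV1,PRV2,Shen} the acceleration $f$ is a disturbance, and the flock is shown to survive it when it decays fast enough. Later work on delayed directed flocks, such as \cite{Cic,DHK}, also concerns flocking. We ask instead what the leader can achieve with its free will: \emph{can it choose the shape of the flock?}

\begin{Definition}
The \textbf{formation} of a configuration $x$ is $y=(y_2,\dots,y_N)$, where $y_i=x_i-x_1$. A \textbf{steady flight} is a trajectory $x_i(t)=p_i+tu$, $i=1,\dots,N$.
\end{Definition}

We always take $f\in C_c^\infty(\R;\R^d)$, and the flock is in steady flight before $f$ starts to act. One might expect a negative answer, since the followers only compare velocities. Indeed, if the rates $\psi_{ij}$ are constants, then
\[
v_i(t)+\sum_{j\in\cL(i)}\psi_{ij}\Big(x_i(t)-\int x_j(t-s)\,d\mu(s)\Big),\qquad i\ge2,
\]
is conserved whatever $f$ is. By induction on $i$, a flock which returns to its initial velocity then returns to its initial formation. This applies to the linearization of \eqref{sys} at any steady flight. The same conclusion holds for the undelayed nonlinear system with $d=1$, which conserves $v_i+\sum_{j\in\cL(i)}\int_0^{x_i-x_j}\varphi$ (compare \cite{HKPZ}).

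Nevertheless, under \eqref{H} the answer is positive for every hierarchy and every $\mu$. The leader can make the whole flock, itself included, shadow any continuous motion between two steady flights with distinct positions, and reach the second one exactly as $t\to\infty$ (Theorem \ref{main}).

That construction uses large accelerations, so we also study the cost of a change of formation. For trees satisfying \eqref{tail}, any two formations with distinct links can be exchanged with arbitrarily small $\|f\|_{L^2}+\|f\|_{L^\infty}$, the flock staying in a fixed bounded range of formations, unless
\begin{equation}\label{exc}
m+\frac1{\psi(r)}=\sqrt{A+Br^2}\qquad\text{for all $r\ge0$, with constants }A,B>0 .
\end{equation}
Under \eqref{exc}, slow changes of the leader's velocity act on the links by Lorentz transformations, and changing the hyperbolic distance between two links has a positive cost (Theorem \ref{trees}). For \eqref{CSpot}, condition \eqref{exc} means $\beta=1/2$ and $m=0$. So the critical undelayed model has a rigidity which any delay destroys. For arbitrary hierarchies with $m>0$ and the potential \eqref{CSpot}, $0<\beta<1$, we prove a local form of this flexibility at almost every formation (Theorem \ref{generic}).

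Caponigro, Fornasier, Piccoli and Tr\'elat \cite{CFPT} proved sparse controllability results for the undelayed all-to-all model, with controls that may be applied to any agent. Control through a leader is studied in \cite{BW,PP}, and confinement by an oscillating leader in \cite{EWB}. The results closest to Theorem \ref{main} are those of Dorsz and Glass \cite{DG}, who control point vortices by a single vortex, and of Mertz, Nersesyan and Rissel \cite{MNR}, who control singular particle systems through one particle and approximately prescribe the paths of the others. From \cite{DG} we take the plan of first allowing many controls and then imitating them by fast oscillations of one. In our setting the kernel is bounded, it acts through a delay, and most agents may not see the leader at all. Section \ref{gentle} uses the classical idea of a geometric phase \cite{SW} and, for trees, leads to a problem of control of an ensemble of points in the sense of \cite{ASar}.

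Section \ref{prelim} contains estimates near steady flight which are uniform in time. In Section \ref{shadow} we prove the shadowing theorem, and in Section \ref{gentle} we treat small accelerations.

\section{Preliminary properties}\label{prelim}

Write $(\mu*h)(t)=\int h(t-s)\,d\mu(s)$. It is convenient to allow a force on every agent:
\begin{equation}\label{forced}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j\in\cL(i)}\big[\mu*(\psi_{ij}v_j)-(\mu*\psi_{ij})v_i\big]+F_i,\qquad i=1,\dots,N .
\end{equation}
System \eqref{sys} is the case $F=(f,0,\dots,0)$. A \emph{motion} is a solution of \eqref{forced} on $\R$, with $F$ bounded, measurable and compactly supported, which is a steady flight for $t$ near $-\infty$. The right-hand side is locally Lipschitz and grows at most linearly. Hence the force and the initial steady flight determine a unique motion.

We set $w_i=v_i-v_1$, so that $\dot y=w$ and $y_1=w_1=0$. Define the matrix $M(y)$ by letting $\zeta=M(y)F$ solve the triangular system
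\begin{equation}\label{M}
\sum_{j\in\cL(i)}\psi_{ij}(\zeta_i-\zeta_j)=F_i-\Big(1+m\sum_{j\in\cL(i)}\psi_{ij}\Big)F_1\quad(i\ge2),\qquad \zeta_1=0 .
\end{equation}
It is analytic in $y$.

Consider a motion such that
\begin{equation}\label{regime}
|y|\le R\ \text{ on }[t_0-\tau,t_1],\qquad |w|\le\delta\ \text{ on }[t_0-\tau,t_0],\qquad \|F\|_{L^2(t_0-\tau,t_1)}\le\delta .
\end{equation}
In the next lemma, constants depend only on $R$ and on the system, and not on $t_0,t_1,\delta$. A function on $[t_0,t_1]$ is \emph{small} if its $L^2$ and $L^\infty$ norms are at most $C\delta$. It is \emph{negligible} if it equals $\dot P+r$, where $P$ is small and absolutely continuous and $\|r\|_{L^1}\le C\delta^2$. The product of two small functions is negligible. The integral of a negligible function over any subinterval is bounded by $C(\delta+\delta^2)$.

\begin{Lemma}\label{slow}
Assume \eqref{regime}.
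\begin{enumerate}
\item[(i)] The function $w$ is small. If $F=0$ on $[t_0-\tau,t_1]$, then $|w(t)|\le C\delta e^{-c(t-t_0)}$ on $[t_0,t_1]$, with $c>0$.
\item[(ii)] The product of a negligible function and a fixed smooth function of $y$ is negligible.
\item[(iii)] The function $\dot y-M(y)F$ is negligible.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) As in \cite{PRV2,Shen}, we go down the hierarchy. Since
\[
v_j(t-s)-v_i(t)=w_j(t-s)-w_i(t)-\int_{t-s}^tF_1,
\]
we have, for $i\ge2$,
\[
\dot w_i=-\Big(\sum_{j\in\cL(i)}\mu*\psi_{ij}\Big)w_i+r_i,\qquad
|r_i|\le C\Big(\sum_{j<i}\mu*|w_j|+|F|+\int_{t-\tau}^t|F|\Big).
\]
The damping coefficient is at least $2c:=\psi(2R)$. Therefore
\[
|w_i(t)|\le\delta e^{-2c(t-t_0)}+\int_{t_0}^te^{-2c(t-s)}|r_i(s)|\,ds .
\]
Both claims follow by induction on $i$, the first by Young's inequality.

(ii) For smooth $S$ we have $S(y)\dot P=\frac d{dt}(S(y)P)-(DS(y)w)P$, and $w$ is small.

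(iii) The function $\omega(t)=\int_{t-\tau}^t(|w|+|F|)$ is small. Moreover, for $0\le s\le\tau$,
\[
|\psi_{ij}(t-s)-\psi_{ij}(t)|\le C\omega(t),
\]
and $\int|v_j(t-s)-v_i(t)|\,d\mu(s)\le\mu*|w|+|w|+\omega$ is small. Hence
\[
\dot w_i+F_1-F_i-\sum_{j\in\cL(i)}\psi_{ij}\,(\mu*v_j-v_i)
\]
is negligible. Put
\[
P_j(t)=\int\!\!\int_{t-s}^t\big(v_1(t)-v_j(\sigma)\big)\,d\sigma\,d\mu(s).
\]
Then $|P_j|\le C\omega$ and $\mu*v_j-v_i=w_j-w_i-mF_1+\dot P_j$. The terms $\dot w_i$ and $\psi_{ij}\dot P_j$ are negligible by (i) and (ii). So $w$ solves \eqref{M} up to a negligible term, and we invert the triangular system using (ii).
\end{proof}

In particular, a motion with bounded $y$ has a final formation $y(\infty)$. The convergence is exponential, and it is uniform given bounds on $y$, on $F$ and on the support of $F$.

\begin{Corollary}\label{frozen}
For every $R$ there are $\delta_0,C>0$ with the following property. Suppose that $|y|\le R$ and $|w|\le\delta\le\delta_0$ on $[t_0-\tau,t_0]$, and that $F=\dot E$ on $[t_0-\tau,t_1]$ with $\|E\|_{H^1(\R)}\le\delta$. Then
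\[
|y(t)-y(t_0)|+|w(t)|\le C\delta,\qquad t\in[t_0,t_1].
\]
\end{Corollary}

\begin{proof}
Lemma \ref{slow} applies as long as $|y|\le R+1$. Since $E$ is small, $M(y)F$ is negligible, and hence so is $\dot y$. This gives the estimate, which prevents $|y|$ from reaching $R+1$ if $\delta_0$ is small.
\end{proof}

The next proposition shows that the trajectory, on the whole time axis, is stable under perturbations of the force whose primitive is small. In case (b) the perturbation itself may be arbitrarily large.

\begin{Proposition}\label{stab}
Given $T,K,\varepsilon>0$, there is $\delta>0$ with the following property. Let $x$ be a motion with $\operatorname{supp}F\subset[-T,T]$ and $|F|,|y|\le K$ on $\R$. Let $\tilde x$ be a motion with the same initial steady flight and with $\tilde F_1=F_1$. Put $E(t)=\int_{-\infty}^t(\tilde F-F)$, and assume that either
\begin{enumerate}
\item[(a)] $\|E\|_{H^1(\R)}\le\delta$, or
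\item[(b)] $\operatorname{supp}\tilde F\subset[-T,T]$ and $\|E\|_{L^1(-T,T+1)}\le\delta$.
\end{enumerate}
Then $\sup_\R|\tilde x-x|\le\varepsilon$.
\end{Proposition}

\begin{proof}
We have $\tilde x_1=x_1$. By Galilean invariance we may take the initial velocity to be zero. Then $|v|$ is bounded in terms of $T$ and $K$, by Lemma \ref{slow}(i). Fix a small $\eta>0$. The same lemma gives $S=S(T,K,\eta)\ge T+\tau$ such that
\[
|w(t)|+|y(t)-y(S)|\le\eta,\qquad t\ge S-\tau .
\]

On $(-\infty,-T]$ we have $|\tilde x-x|+|\tilde v-v|\le C\delta$. This follows from Corollary \ref{frozen} in case (a) and is trivial in case (b).

On $[-T,S]$ put $D=|\tilde x-x|+|\tilde v-v-E|$. As long as $D\le1$, subtracting the equations and integrating gives
\[
D(t)\le C\delta+C\int_{-T}^t(D+|E|).
\]
Here we used that $\varphi$ is bounded and locally Lipschitz and that $v$ is bounded. In both cases $|E|\le C\delta$ on $[T,\infty)$ and $\int_{-T}^S|E|\le C_S\delta$. For small $\delta$, Gronwall's inequality therefore yields $D\le C_S\delta$ on $[-T,S]$, and $|\tilde w|\le2\eta$ on $[S-\tau,S]$.

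After time $S-\tau$ the force $\tilde F$ equals $\dot E$ in case (a) and $0$ in case (b). By Corollary \ref{frozen}, $|\tilde y(t)-\tilde y(S)|\le C\eta$ for $t\ge S$, with $C$ independent of $S$. Thus $|\tilde x-x|\le C\eta+C_S\delta$ on $\R$. We choose first $\eta$ and then $\delta$.
\end{proof}

\section{Convergence to a prescribed formation}\label{shadow}

Suppose that an agent runs very quickly around a loop $\ell$, while its followers are at relative positions $p=(p_1,\dots,p_n)$. It sends them the impulses
\[
I_p(\ell)=\Big(\int_0^1\varphi(\ell(s)-p_i)\,\dot\ell(s)\,ds\Big)_{i=1}^n\in(\R^d)^n .
\]
We first show that these can be prescribed independently, even with arbitrarily small loops. For $\rho>0$ let
\[
U_\rho=\{\ell\in C_c^\infty((0,1);\R^d):\ \max|\ell|<\rho\}.
\]

\begin{Lemma}\label{loops}
Let $\cK$ be a compact set of $n$-tuples of distinct points of $\R^d$, and let $\rho,K>0$. For $p\in\cK$ and $c\in(\R^d)^n$ with $|c|\le K$ there are loops $\ell_{p,c}\in U_\rho$, depending continuously on $(p,c)$ in the $C^2$ norm, such that $I_p(\ell_{p,c})=c$.
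\end{Lemma}

\begin{proof}
We claim that $I_p(U_\rho)$ spans $(\R^d)^n$. Suppose that $\lambda\ne0$ is orthogonal to it. Then the form $\sum_i\varphi(x-p_i)\,\lambda_i\cdot dx$ has zero integral along all loops in the ball $|x|<\rho$. It is therefore closed in that ball, and on $\R^d$ by analyticity. Taking Fourier transforms of tempered distributions, we find that the entire function
\[
W(\xi)=\sum_i e^{-\ii p_i\cdot\xi}\,\xi\wedge\lambda_i
\]
vanishes on $\operatorname{supp}\hat\varphi$. This support is rotation invariant. It is not contained in $\{0\}$, because $\varphi$ is bounded and non-constant. So it contains a sphere of some radius $r>0$.

Choose orthonormal vectors $a,a'$ such that the numbers $p_i\cdot a'$ are distinct. The identity $W(ra\cos\theta+ra'\sin\theta)=0$ extends to complex $\theta$. Take $\theta=\ii s$ with $s\to+\infty$. The $i$-th exponential has modulus $\exp(r\,p_i\cdot a'\sinh s)$. Let $i$ maximize $p_i\cdot a'$ among the indices with $\lambda_i\ne0$. Dividing by its exponential and by $r\cosh s$, we obtain in the limit $(a+\ii a')\wedge\lambda_i=0$. The real vector $\lambda_i$ is thus parallel to both $a$ and $a'$, a contradiction.

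Since $I_p(\ell)=\int_0^1\partial_\sigma I_p(\sigma\ell)\,d\sigma$, the vectors $\partial_\sigma I_p(\sigma\ell)$ with $0<\sigma<1$ also span. By compactness, finitely many pairs $(\sigma_k,\ell_k)$ suffice for all $p\in\cK$. For small $\alpha=(\alpha_k)$ put
\[
\Gamma_p(\alpha)=\sum_k\big[I_p((\sigma_k+\alpha_k)\ell_k)-I_p(\sigma_k\ell_k)\big].
\]
Then $\Gamma_p(0)=0$ and $D_p=D\Gamma_p(0)$ is onto. Apply the inverse function theorem, with parameter $p$, to $\Gamma_p\circ D_p^{\top}(D_pD_p^{\top})^{-1}$. We get $c_0>0$ and a continuous function $\alpha(p,c)$ such that $\Gamma_p(\alpha(p,c))=c$ for $p\in\cK$ and $|c|\le c_0$.

The map $I_p$ is invariant under reparametrization, additive under concatenation and odd under reversal. Hence $\Gamma_p(\alpha)$ is the value of $I_p$ on a single loop of $U_\rho$, which depends continuously on $\alpha$. Finally, fix an integer $L\ge K/c_0$ and repeat $L$ times the loop corresponding to $c/L$.
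\end{proof}

To reach the final formation exactly, we carry a parameter $\theta$, ranging in a closed Euclidean ball, through the construction. Let $1\in\cA\subset\{1,\dots,N\}$. An \emph{$\cA$-family} is a family of motions $x^\theta$, all with the same fixed initial steady flight, such that:
\begin{itemize}
\item the force $F^\theta(t)$ is continuous in $(\theta,t)$ and is supported in a fixed bounded time interval;
\item $F_1^\theta$ is smooth in $t$, and $F_i^\theta=0$ for $i\notin\cA$;
\item the distances between different agents are bounded above and away from zero, uniformly in $(\theta,t)$.
\end{itemize}

\begin{Lemma}\label{relay}
Let $j\in\cA$ and $\cF=\{i\notin\cA:\ j\in\cL(i)\}$. Every $(\cA\cup\cF)$-family can be approximated by $\cA$-families, with positions converging uniformly in $\theta$ and $t\in\R$.
\end{Lemma}

\begin{proof}
We may assume $\cF\ne\emptyset$. All estimates below are uniform in $\theta$, which we omit.

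\emph{Step 1: undoing the delay.} We reduce to the case
\begin{equation}\label{conv}
F_i=\mu*b_i,\qquad i\in\cF,
\end{equation}
with $b$ continuous in $(\theta,t)$ and supported in a fixed interval $[-T_0,T_0]$.

Let $h=(F_i)_{i\in\cF}$ and $G(t)=\int_{-\infty}^t(h-\mu*h)$. Since $\mu$ has mass one, $G$ has compact support, and it depends continuously on $\theta$ in $H^1(\R)$. The Fourier transform of $\mu$ is a nonzero entire function, so its zeros are discrete. By Plancherel's theorem, $\mu*C_c^\infty$ is dense in $H^1(\R)$. Given $\delta>0$, we can therefore project the compact set of functions $G$ orthogonally onto a finite-dimensional subspace of $\mu*C_c^\infty$, with error at most $\delta$. This yields $B$, varying continuously in a finite-dimensional subspace of $C_c^\infty$, with $\|\mu*B-G\|_{H^1}\le\delta$. For $b=h+\dot B$ we have
\[
\mu*b-h=\frac d{dt}(\mu*B-G).
\]
By Proposition \ref{stab}(a), replacing $h$ by $\mu*b$ changes the positions as little as we wish.

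\emph{Step 2: replacing the forces by loops.} Assume \eqref{conv}, and fix $T\ge T_0+\tau$ with $\operatorname{supp}F\subset[-T,T]$. Let $\varepsilon>0$ be small. Then the tuples $(\xi_i-\xi_j)_{i\in\cF}$, for all configurations $\xi$ within $\varepsilon$ of some $x^\theta(t)$, lie in a compact set $\cK$ of tuples of distinct points. Apply Lemma \ref{loops} with $\rho=\varepsilon$ and $K=1+\sup|b|$.

Take a uniform partition $-T_0=t_0<\dots<t_n=T_0$ of mesh $\Delta\le1$. Put $c^k=\int_{t_k}^{t_{k+1}}b$, and let $0<\eta<\Delta$. We define $\xi^0,\dots,\xi^n$ recursively. Suppose that $p^0,\dots,p^{k-1}\in\cK$ are known, and set
\[
\ell(t)=\sum_{l<k}\ell_{p^l,c^l}\big((t-t_l)/\eta\big),
\]
the loops being extended by zero. Let $\xi=\xi^k$ solve \eqref{forced} with two changes, both made only in the equations of the agents $i\in\cF$:
\begin{itemize}
\item the position and velocity of agent $j$ are replaced by $\xi_j+\ell$ and $\dot\xi_j+\dot\ell$;
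\item the force $F_i$ is replaced by $\mu*(b_i\mathbf 1_{[t_k,\infty)})$.
\end{itemize}
Then define $p^k=(\xi_i^k(t_k)-\xi^k_j(t_k))_{i\in\cF}$. Note that $\xi^0=x$, and that $\xi^k=\xi^l$ up to time $t_l$ for $l<k$. We show that $\Delta$ and $\eta$ can be chosen, independently of $k$, so that
\begin{equation}\label{close}
\sup_\R|\xi^k-x|\le\varepsilon .
\end{equation}
This also gives $p^k\in\cK$, so that the recursion continues.

Regarded as a motion of the unchanged system \eqref{forced}, $\xi$ has force $F_i$ for $i\notin\cF$. For $i\in\cF$ its force is $\mu*\tilde b_i-(\mu*r_i)\dot\xi_i$, where
\[
r_i=\varphi(\xi_j+\ell-\xi_i)-\varphi(\xi_j-\xi_i),\qquad
\tilde b_i=r_i\dot\xi_j+\varphi(\xi_j+\ell-\xi_i)\dot\ell+b_i\mathbf 1_{[t_k,\infty)} .
\]
Let $C_\Delta$ denote constants which may depend on $\Delta$ but not on $\eta$ or $k$. We have $\|\dot\ell\|_{L^1}\le C_\Delta$ and $\|r_i\|_{L^1}\le C_\Delta\eta$. Since $\varphi$ is bounded,
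\[
|\ddot\xi|\le C\big(1+|\dot\xi|+\mu*|\dot\xi|+\mu*|\dot\ell|\big),
\]
so $|\dot\xi|\le C_\Delta$ on $[-T,T]$ by Gronwall's inequality. Consequently $|\xi_i-\xi_j-p_i^l|\le C_\Delta\eta$ on $[t_l,t_l+\eta]$, and the choice of the loops gives
\[
\Big|\int_{t_l}^{t_{l+1}}\tilde b-c^l\Big|\le C_\Delta\eta,\qquad l<k .
\]
Thus $|\int_{-\infty}^t(\tilde b-b)|$ is at most $C_\Delta$ on the intervals $[t_l,t_l+\eta]$, and at most $K\Delta+C_\Delta\eta$ elsewhere. The primitive $E$ of the difference between the forces of $\xi$ and $x$ therefore satisfies
\[
\|E\|_{L^1(-T,T+1)}\le (2T+1)K\Delta+C_\Delta\eta .
\]
Choosing first $\Delta$ and then $\eta$, we obtain \eqref{close} from Proposition \ref{stab}(b).

\emph{Step 3: conclusion.} Take $k=n$, and put $\tilde x_j=\xi_j^n+\ell$ and $\tilde x_i=\xi_i^n$ for $i\ne j$. Then $\tilde x$ is a motion and $|\tilde x-x|\le2\varepsilon$. Its force vanishes on $\cF$ by construction. It also vanishes outside $\cA\cup\cF$, because those agents do not have $j$ as a leader. On $\cA$ the force is supported in $[-T,T]$. It is continuous in $(\theta,t)$, by Lemma \ref{loops} and continuous dependence on the successive intervals $[t_k,t_{k+1}]$. Finally, $\tilde x_1$ is either $x_1$ or $x_1+\ell$, and so is smooth.
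\end{proof}

\begin{Theorem}\label{main}
Assume \eqref{H}, and consider any HL-flock and any $\mu$. Let $\gamma:\R\to(\R^d)^N$ be continuous. Suppose that $\gamma$ is a steady flight near $-\infty$ and a possibly different one near $+\infty$, each with $N$ distinct positions. Then for every $\varepsilon>0$ there is $f\in C_c^\infty(\R;\R^d)$ such that the solution of \eqref{sys} equal to $\gamma$ near $-\infty$ satisfies
\[
\sup_{t\in\R}|x(t)-\gamma(t)|\le\varepsilon ,
\]
and $|x(t)-\gamma(t)|+|v(t)-\dot\gamma(t)|\to0$ exponentially as $t\to+\infty$.
\end{Theorem}

\begin{proof}
The sets $\{x_i=x_k\}$ have codimension $d\ge2$. After a small perturbation on a bounded interval, we may thus assume that $\gamma$ is smooth and has no collisions. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. For $\theta\in(\R^d)^N$ with $|\theta|\le\rho$, put $\gamma^\theta=\gamma+\chi\theta$, and define its force by \eqref{forced}. If $\rho\le\varepsilon/2$ is small, this is a $\{1,\dots,N\}$-family.

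Let
\[
\cA_j=\{1\}\cup\{i:\ \cL(i)\cap\{1,\dots,j\}\ne\emptyset\}.
\]
Then $\cA_0=\{1\}$, $\cA_{N-1}=\{1,\dots,N\}$, and $j\in\cA_{j-1}$. Apply Lemma \ref{relay} with $\cA=\cA_{j-1}$, for $j=N-1,\dots,1$ in turn. We obtain a $\{1\}$-family $x^\theta$, that is, a family of solutions of \eqref{sys}, with $|x^\theta-\gamma^\theta|\le\rho$ on $\R$.

After a fixed time, $x_1^\theta-\gamma_1^\theta$ is affine and bounded, hence constant. By Lemma \ref{slow}(i), the formations converge exponentially and uniformly in $\theta$. Therefore
\[
\theta\mapsto\lim_{t\to\infty}\big(\gamma^\theta(t)-x^\theta(t)\big)=\theta+\lim_{t\to\infty}\big(\gamma(t)-x^\theta(t)\big)
\]
is a continuous map of the ball $|\theta|\le\rho$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding $x^\theta$ has the required properties.
\end{proof}

The theorem gives no bound on the size or the support of $f$. In particular, the leader may have to start long before $\gamma$ leaves its initial steady flight.

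\section{The case of a gentle leader}\label{gentle}

We now require the leader's manoeuvres to be almost imperceptible, although they may last a long time.

\begin{Definition}
A formation $y^+$ is \textbf{reachable at no cost} from $y^-$ if there is $R>0$ with the following property. For every $\varepsilon>0$ there is $f\in C_c^\infty(\R;\R^d)$ such that
\[
\int_\R f=0,\qquad \|f\|_{L^2}\le\varepsilon,\qquad \|f\|_{L^\infty}\le\varepsilon,\qquad \sup_t\Big|\int_{-\infty}^tf\Big|\le\varepsilon ,
\]
and the solution of \eqref{sys} starting in steady flight with formation $y^-$ satisfies $|y|\le R$ on $\R$ and $y(\infty)=y^+$.
\end{Definition}

For $F=(f,0,\dots,0)$, equation \eqref{M} gives $(M(y)F)_i=-\Lambda_i(y)f$, where
\begin{equation}\label{lag}
\Lambda_1=0,\qquad \Lambda_i=m+\frac{1+\sum_{j\in\cL(i)}\psi_{ij}\Lambda_j}{\sum_{j\in\cL(i)}\psi_{ij}}\quad(i\ge2).
\end{equation}
Let $u$ stand for the leader's velocity. Lemma \ref{slow}(iii) leads us to the analytic vector fields
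\[
X_a=a\cdot\partial_u-\sum_{i\ge2}\Lambda_i(y)\,a\cdot\partial_{y_i},\qquad a\in\R^d .
\]
Let $\cG$ be the set of formations $y$ at which these fields and their iterated brackets span $\R^d\times\R^{d(N-1)}$. This condition does not involve $u$. The set $\cG$ is open. By analyticity, it is either empty or dense and of full measure.

We use two classical facts about families of analytic vector fields; see \cite[Chapters 5 and 8]{AS} and \cite{Sus}.
\begin{enumerate}
\item[(O)] Each orbit is a connected immersed analytic submanifold. Its tangent space at every point is spanned by the fields and their iterated brackets.
\item[(C)] If these span the tangent space everywhere on a connected manifold, then any two points are joined by a finite concatenation of integral curves. It can be chosen so that its endpoint, as a function of the durations, is a submersion at the chosen durations.
\end{enumerate}

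\begin{Lemma}\label{free}
If $y^-$ and $y^+$ lie in the same connected component of $\cG$, then $y^+$ is reachable at no cost from $y^-$.
\end{Lemma}

\begin{proof}
Take a bounded connected open set $O\subset\cG$ containing $y^\pm$, and $R$ such that $|y|\le R-1$ on $O$. Apply (C) on $\{|u|<\varepsilon\}\times O$. By the submersion property, there are vectors $a_1,\dots,a_n$, a radius $\rho\in(0,1)$ and continuous durations $s_k(\theta)$, $|\theta|\le\rho$, as follows: the flows of the $X_{a_k}$, for the times $s_k(\theta)$, lead inside this set from $(0,y^-)$ to $(0,y^++\theta)$.

Let $\chi\in C_c^\infty(0,1)$ be nonnegative with integral one, and put
\[
f^\theta(t)=\eta\sum_{k=1}^ns_k(\theta)\,\chi(\eta t-k)\,a_k .
\]
The solution of $\dot u=f^\theta$, $\dot{\bar y}_i=-\Lambda_i(\bar y)f^\theta$ starting from $(0,y^-)$ runs along the concatenation above. As $\eta\to0$, the norm $\|f^\theta\|_{L^1}$ stays fixed, while $\|f^\theta\|_{L^2}=O(\sqrt\eta)$ and $\|f^\theta\|_{L^\infty}=O(\eta)$.

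Let $y^\theta$ be the formation of the true solution. As long as $|y^\theta|\le R$, Lemma \ref{slow}(iii) gives
\[
|y^\theta(t)-\bar y(t)|\le C\sqrt\eta+C\int_{-\infty}^t|f^\theta|\,|y^\theta-\bar y| .
\]
By Gronwall's inequality, for small $\eta$ we have $|y^\theta-\bar y|\le\rho$, and hence $|y^\theta|<R$, at all times. The map $\theta\mapsto y^++\theta-y^\theta(\infty)$ is continuous by Lemma \ref{slow}(i), and it sends the ball $|\theta|\le\rho$ into itself. At a fixed point, $y^\theta(\infty)=y^+$.
\end{proof}

Set $g=m+1/\psi$. If $\cL(i)=\{j\}$, then $\Lambda_i-\Lambda_j=g(|z_i|)$ by \eqref{lag}, so that
\begin{equation}\label{link}
X_az_i=-g(|z_i|)\,a .
\end{equation}

\begin{Theorem}\label{trees}
Assume \eqref{H} and \eqref{tail}.
\begin{enumerate}
\item[(i)] Suppose that the flock is a tree and that \eqref{exc} fails. Then any formation with pairwise distinct links is reachable at no cost from any other such formation.
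\item[(ii)] Suppose that \eqref{exc} holds. In any HL-flock, let $i\ne k$ be agents having one leader each, and put
\[
Q(y)=g(|z_i|)\,g(|z_k|)-B\,z_i\cdot z_k .
\]
Every solution of \eqref{sys} which starts in steady flight with formation $y^-$ and has $|y|\le R$ satisfies
\[
\sup_t|Q(y(t))-Q(y^-)|\le C_R\big(\|f\|_{L^2}+\|f\|_{L^2}^2\big).
\]
\end{enumerate}
In particular, for a tree with $N\ge3$, the conclusion of (i) holds if and only if \eqref{exc} fails.
\end{Theorem}

\begin{proof}
(i) The links are linear coordinates for the formation. The set where they are distinct is connected, since $d\ge2$. By Lemma \ref{free} it suffices to show that this set is contained in $\cG$. Define
\[
\kappa(z)=g(|z|)\,g'(|z|)/|z| .
\]
Since $g$ extends to an even analytic function, $\kappa$ is analytic on $\R^d$. It is radial and nonnegative. It is non-constant, because $g$ is non-constant and \eqref{exc} fails.

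\emph{Suppose first that the numbers $\kappa_i=\kappa(z_i)$ are positive and distinct.} Let $a,b$ be orthonormal and put $Jz=(a\cdot z)b-(b\cdot z)a$. By \eqref{link},
\[
Y:=[X_a,X_b]=\sum_i\kappa(z_i)\,Jz_i\cdot\partial_{z_i}.
\]
The flow $\Phi_t$ of $Y$ fixes $u$ and sends $z_i$ to $e^{t\kappa(z_i)J}z_i$. Using $\nabla\kappa(z)\cdot Jz=0$, we find that the pullback $\Phi_t^*X_a$ has $u$-component $a$ and $z_i$-component
\[
-g(|z_i|)\Big[a_i(t)-t\,\big(\nabla\kappa(z_i)\cdot a_i(t)\big)Jz_i\Big],\qquad a_i(t)=a\cos\kappa_it-b\sin\kappa_it .
\]
Let a covector $(\lambda_1,\lambda_2,\dots,\lambda_N)$, in the coordinates $(u,z_2,\dots,z_N)$, annihilate all the fields and brackets at our point. The vector $\Phi_t^*X_a$ is analytic in $t$, and its derivatives at $t=0$ are the brackets $\operatorname{ad}_Y^nX_a$. So the covector annihilates it for all $t$. The functions
\[
1,\quad\cos\kappa_it,\quad\sin\kappa_it,\quad t\cos\kappa_it,\quad t\sin\kappa_it\qquad(i\ge2)
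\]
are linearly independent. The coefficients of $1$ and of $\cos\kappa_it$ give $\lambda_i\cdot a=0$ for all $i\ge1$. Since $a$ is an arbitrary unit vector, $\lambda=0$, and the formation belongs to $\cG$.

\emph{Now take any point with distinct links.} By (O), the dimension of the span is constant along its orbit, so it suffices to find one point of the previous kind on the orbit. The orbit is a connected analytic manifold. Hence we need only check that none of the functions $\kappa(z_i)$ and $\kappa(z_i)-\kappa(z_k)$, $i\neq k$, vanishes identically on it.

By \eqref{tail} we have $\int_0^\infty dr/g=\infty$, so the fields $X_a$ are complete. Their flows act on all links by the same diffeomorphism of $\R^d$, and can take a given link to any point. Thus links stay distinct, and $\kappa(z_i)\not\equiv0$.

Suppose that $\kappa(z_i)\equiv\kappa(z_k)$ on the orbit. Move $z_i$ to the origin. Then $z_k=z^*\ne0$ and $\kappa(z^*)=\kappa(0)$. From this point apply the time-one flow of $X_a$. Both $a\mapsto z_i(a)$ and $a\mapsto z_k(a)$ are local diffeomorphisms at $a=0$. As $d\ge2$, there are arbitrarily small $a\ne0$ with $|z_k(a)|=|z^*|$. For these, $z_i(a)\neq0$ and $\kappa(z_i(a))=\kappa(0)$. So the analytic radial function $\kappa$ equals $\kappa(0)$ on a sequence of radii tending to zero. It is then constant, a contradiction.

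(ii) Under \eqref{exc}, formula \eqref{link} gives $X_a\,g(|z_i|)=-B\,a\cdot z_i$. Hence
\[
X_aQ=-B\,a\cdot\big(g(|z_k|)z_i+g(|z_i|)z_k\big)+B\,a\cdot\big(g(|z_i|)z_k+g(|z_k|)z_i\big)=0 .
\]
Apply Lemma \ref{slow} with $t_0$ before the support of $f$ and $\delta=\|f\|_{L^2}$. It shows that
\[
\frac d{dt}Q(y)=DQ(y)\big(\dot y-M(y)F\big)
\]
is negligible, and the estimate follows by integration. The last assertion holds because $Q$ is not constant on the formations with distinct links.
\end{proof}

\begin{Remark}
Under \eqref{exc}, the points $A^{-1/2}\big(g(|z_i|),\sqrt B\,z_i\big)$ lie on the unit hyperboloid in Minkowski space. The flows of the $X_a$ act on them as Lorentz boosts, and $Q/A$ is the hyperbolic cosine of the distance between two of them.

For the potential \eqref{CSpot}, with $s=1+r^2$, we have $g^2=(m+s^\beta/\psi_0)^2$. For $\beta>0$ this is affine in $s$ only if $\beta=1/2$ and $m=0$. So part (i) applies to all $0<\beta<1/2$, and to $\beta=1/2$ with any $m>0$.
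\end{Remark}

When an agent has several leaders, we have no formula for the flow of $[X_a,X_b]$. In the presence of delay we can use the complex singularities of the potential instead.

\begin{Theorem}\label{generic}
Let $d\ge2$ and $m>0$, and let $\psi$ be given by \eqref{CSpot} with $0<\beta<1$. Then, for every HL-flock, $\cG$ is open, dense and of full measure. Consequently, almost every formation has a neighbourhood in which any formation is reachable at no cost from any other.
\end{Theorem}

\begin{proof}
In view of Lemma \ref{free}, it suffices to prove that the fields and their brackets span at some point. We use induction on $N$, the case $N=1$ being trivial.

Let $X_a'$ be the fields of the flock $[1,\dots,N-1]$. By the induction hypothesis and density, there is a point $p=(u,y_2,\dots,y_{N-1})$, with $y_1,\dots,y_{N-1}$ distinct, at which their brackets of length at most some $L$ span. Choose $j\in\cL(N)$ minimizing $\Lambda_j$ at $p$. Use $z=y_N-y_j$ as the last coordinate, and put $q=1+z\cdot z$. Then $X_a=X_a'-h\,a\cdot\partial_z$, where by \eqref{lag}
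\begin{equation}\label{h}
h=\Lambda_N-\Lambda_j=m+q^\beta\,\frac{1+\sum_{k}\psi_{Nk}(\Lambda_k-\Lambda_j)}{\psi_0+q^\beta\sum_{k}\psi_{Nk}},
\end{equation}
the sums being over $k\in\cL(N)\setminus\{j\}$.

Extend the dot product bilinearly to $\mathbb C^d$. In the tube $|\operatorname{Im}z|<1$, each number $1+(y_N-y_k)\cdot(y_N-y_k)$, $k<N$, has positive real part, and so does each $\psi_{Nk}$. Thus the fields and their brackets extend holomorphically in $z$ to the tube. It is enough to show that they span over $\mathbb C$ at $(p,z)$ for one $z$ in the tube, because a nonzero holomorphic determinant cannot vanish for all real $z$.

We zoom in at the boundary point $z=\ii\bfe_1$, where $q=0$. For $k\ne j$, the real part of $1+(y_N-y_k)\cdot(y_N-y_k)$ at this point is $|y_j-y_k|^2>0$. So $\psi_{Nk}$ is holomorphic nearby and has positive real part. By the choice of $j$, the numerator in \eqref{h} is nonzero at $(p,\ii\bfe_1)$. For small $\eta>0$ and real $\xi$ near $\bfe_1$, put
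\[
z=\ii\bfe_1+(c_1\xi_1,\dots,c_d\xi_d),\qquad c_1=-\ii\eta,\quad c_2=\dots=c_d=\sqrt\eta .
\]
These points lie in the tube, and
\[
q=\eta\,(q_0-\eta\xi_1^2),\qquad q_0=2\xi_1+\xi_2^2+\dots+\xi_d^2 .
\]
Therefore, as $\eta\to0$,
\[
\eta^{-\beta}(h-m)\longrightarrow G=C_0\,q_0^\beta
\]
with all derivatives near $(p,\bfe_1)$. The factor $C_0$ is independent of $\xi$ and is nonzero at $p$.

Consider the fields $Z_l=c_lX_{\bfe_l}=c_lX'_{\bfe_l}-h\,\partial_{\xi_l}$, which are bounded with all derivatives. Denote the $\xi$-component of a field $Z$ by $Z^\xi$. Then
\[
[Z_k,Z_l]^\xi=-(Z_kh)\,\bfe_l+(Z_lh)\,\bfe_k,\qquad [Z_r,Z]^\xi=Z_r(Z^\xi)+(Zh)\,\bfe_r .
\]
Let $Z=\operatorname{ad}_{Z_{r_1}}\cdots\operatorname{ad}_{Z_{r_n}}[Z_k,Z_l]$. Its $p$-component is $O(\eta^{1+n/2})$. By induction on $n$,
\begin{equation}\label{limit}
\eta^{-\beta}Z^\xi\longrightarrow m(-m)^n\,\partial_{r_1}\cdots\partial_{r_n}\big(\partial_kG\,\bfe_l-\partial_lG\,\bfe_k\big)
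\end{equation}
with all derivatives. Indeed, at each step $Z\to0$, so the term $\eta^{-\beta}Zh$ tends to zero.

The brackets of length at most $L$ of the $X_{\bfe_l}$ have $\xi$-components $O(\eta^{-L})$, and their $p$-components span at $p$. By subtracting a combination of them, we can cancel the $p$-component of $Z$ at $(p,\bfe_1)$. This changes $Z^\xi$ by $O(\eta^{1+n/2-L})$, which is $o(\eta^\beta)$ if $n\ge2L$. It therefore suffices to show that the limits \eqref{limit} with $n\ge2L$ span $\mathbb C^d$ at $(p,\bfe_1)$.

Suppose that $\nu\in\mathbb C^d$ annihilates them. Since $m>0$, for each $l\ge2$ all the $\xi$-derivatives of order at least $2L$ of
\[
\nu_l\,\partial_1G-\nu_1\,\partial_lG=2\beta C_0\,q_0^{\beta-1}(\nu_l-\nu_1\xi_l)
\]
vanish at $\xi=\bfe_1$. So this analytic function is a polynomial in $\xi$. But $q_0^{\beta-1}$ is not a polynomial in $\xi_1$, and hence $\nu_l-\nu_1\xi_l\equiv0$. Thus $\nu=0$, which completes the induction.
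\end{proof}

\begin{Remark}
Theorem \ref{main} also holds under \eqref{exc}. In that case the leader can still change $Q$, and Theorem \ref{trees}(ii) bounds the cost of doing so from below. For hierarchies which are not trees, Theorem \ref{generic} is only local: we do not know whether $\cG$ is connected. We have not treated the delayed model on the line.
\end{Remark}

\end{document}
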